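# When Can a Checkpoint Replace the Source Data? A Sharp Width Threshold for Transfer Learning in the Mean-field Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint training needs the source data, whereas fine-tuning needs only a pre-trained network. We determine the width at which this distinction disappears, in the information-theoretic sense. Consider a one-hidden-layer network pre-trained on $n$ samples from the $d$-dimensional hypercube with KL regularization $\lambda$, in a range that includes feature learning, and put $N_*=d\lambda^2n^2$. The critical width is of order $N_*\log d$ for periodic activations, and is $N_*d^{o(1)}$ for tanh and sigmoid. Above it, every transfer algorithm that uses the source data, including $\alpha$-ERM, can be run from the weights alone. Below it, there are identical source and target tasks that the source data solve exactly, while any use of the weights and $o(n)$ target samples stays at chance level. We also show that $N_*$ is, up to constants, the input dimension divided by the squared generalization error. The main tool is a reverse stability inequality for Gibbs measures, valid at finite width and any fixed depth.

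## 1 Introduction

Transfer learning algorithms differ in what they receive from the source task. The $\alpha$-ERM algorithm minimizes a weighted sum of source and target empirical risks, so it receives the source sample (Ben-David et al., 2010). Fine-tuning receives only a *checkpoint*, the weights of a network trained on that sample.

Aminian, Szpruch and Cohen (2024) compare these scenarios for KL-regularized networks in the mean-field regime. For similar tasks, their excess risk bounds are of order $(n_s+n_t)^{-1/2}$ for $\alpha$-ERM and $n_s^{-1/2}+n_t^{-1/2}$ for fine-tuning. They close by noting that the first option is unavailable when only the pre-trained model is shared. This raises a question about all transfer algorithms at once: *what is lost when the source data are replaced by a checkpoint?*

Their analysis rests on stability, an upper bound on how far the trained measure moves when one sample is replaced. We prove the opposite inequality: changing the samples must move the trained measure by a definite amount. With both inequalities we can locate the width at which a checkpoint becomes as useful as its training set.

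Our contributions are the following.

- We prove a dimension-free reverse stability inequality (Theorem 1). It requires neither a convex loss nor a log-concave Gibbs measure. It gives exact recovery of the training set at any fixed depth, under a non-degeneracy condition on the trained weights (Theorem 2).
- For one hidden layer we verify that condition. Above the critical width, every transfer algorithm has a source-free version with almost the same output law (Theorem 3).
- We prove a converse that matches for periodic activations, including the logarithmic factor. It holds even when the two tasks are identical (Theorem 4).
- We show that approximate reconstruction begins at width of order $N_*$, and that the generalization error is of exact order $1/(\lambda n)$ for every label distribution (Theorem 5).

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. The contraction of one index of a symmetric tensor $T$ with $h$ is $T[h]$. Mutual information is $I(\cdot\,;\cdot)$, and logarithms are natural. Positive constants $c,C$ may change between occurrences. They depend only on the loss, the activation and the constants in the assumptions, and never on $d,n,N$ or $\lambda$.

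### 2.1 Problem formulation

Let $d\ge2$. Labels lie in $\{\pm1\}$ and inputs lie in
$$\mathcal X=\{x\in\{\pm d^{-1/2}\}^d:\ x^{(1)}>0\},$$
so the first coordinate acts as an intercept. The metric $\rho(x,x')=1-|x\cdot x'|$ is $2/d$ times the Hamming distance up to a global sign.

The source sample is $Z=(z_1,\dots,z_n)$, where $z_i=(x_i,y_i)$ and $n=n_s$. Its empirical measure is $\nu_Z$ and its $n\times d$ input matrix is $X$. Recovery of $Z$ always means recovery up to order. The discrepancy between a point $z=(x,y)$ and a sample $Z'$ with distinct inputs is
$$\delta(z,Z')=\begin{cases}1&\text{if }(x,-y)\in Z',\\ \min_l\rho(x,x_l')&\text{otherwise.}\end{cases}$$
It vanishes exactly when $z\in Z'$.

**Networks.** A network has parameters $\theta=(b,W)$ and output $f_\theta(x)=\Psi_b(Wx)$. Here $W\in\mathbb R^{N\times d}$ is the first layer and $b$ contains all other parameters. For one hidden layer, $b=(a_1,\dots,a_N)$ and
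$$f_\theta(x)=\frac1N\sum_{j=1}^Na_j\varphi(w_j\cdot x).\tag{1}$$

**Pre-training.** Let $\mathrm R(\theta,\nu)=\int\ell(yf_\theta(x))\,\nu(\mathrm dz)$. Under the prior $\gamma$, the entries of $W$ are independent standard Gaussians, independent of $b$. The checkpoint is one draw from the minimizer of
$$P\mapsto\mathbb E_P\,\mathrm R(\theta,\nu_Z)+\frac\lambda N\mathrm{KL}(P\|\gamma).$$
This minimizer is
$$P_Z(\mathrm d\theta)\propto e^{-H_Z(\theta)}\gamma(\mathrm d\theta),\qquad H_Z(\theta)=\frac N{\lambda n}\sum_i\ell(y_if_\theta(x_i)).\tag{2}$$
It is the equilibrium law of noisy gradient descent with weight decay. For (1), it is the width-$N$ version of the Gibbs measure of Aminian et al. (2024), with $\lambda=\sigma^2/(2\beta^2)$ and a Gaussian prior on $W$. We set
$$\varepsilon=\frac1{\lambda n},\qquad\Gamma=N\varepsilon^2,\qquad N_*=d\lambda^2n^2,\qquad\text{so that}\qquad\frac\Gamma d=\frac N{N_*}.$$

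**Transfer learning algorithms.** A *data-based* algorithm is any randomized map of $\nu_Z$ and a target sample $Z^t$ of size $n_t$. An example is $\alpha$-ERM, which trains a model on $\alpha\nu_{Z^t}+(1-\alpha)\nu_Z$. A *source-free* algorithm is any randomized map of $(\theta,Z^t)$. It knows the architecture, the loss, $\lambda$ and $n$. Every form of fine-tuning is source-free.

**Weak generalization error.** For an i.i.d. sample from $\nu_{\rm pop}$ and $\theta\sim P_Z$, let
$$\mathrm{gen}=\mathbb E\big[\mathrm R(\theta,\nu_{\rm pop})-\mathrm R(\theta,\nu_Z)\big].$$

### 2.2 Related works

**Transfer learning.** Bu et al. (2022) and Aminian et al. (2024) study the generalization errors of $\alpha$-ERM and fine-tuning for Gibbs measures. Tahir et al. (2024), Lauditi et al. (2025) and Boursier and Flammarion (2026) analyze particular fine-tuning procedures in feature-learning networks. Our question concerns the best possible use of a checkpoint.

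**Data reconstruction.** Haim et al. (2022) reconstruct training points empirically from stationarity equations. Shen et al. (2026) study identifiability from these equations, and Refael et al. (2025) show that they can have many spurious solutions. Loo et al. (2024) prove recovery in the infinite-width kernel regime. Iurada et al. (2025) and Tansley et al. (2026) give finite-width guarantees. The preprint arXiv:2612.09583 treats stationary points of feature-learning networks and finds that anchoring the weight decay at the initialization matters for recovery. Wang et al. (2023) use tensor powers of the inputs to recover data from gradients. Balle et al. (2022) derive impossibility from differential privacy, and Cairney-Leeming et al. (2026) establish a sharp transition in that setting.

## 3 Reverse Stability Via Higher Derivatives

This section shows that different samples give well-separated Gibbs measures. Its proofs are in Appendix B. Fix an integer $q\ge1$ and a constant $\kappa\ge1$, and put $p=3q$.

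**Definition 1.** The set $\mathcal D$ of *admissible* samples consists of those $Z$ of size $n$ for which
$$\|X\|^2\le\kappa\lambda n,\qquad\kappa^{-1}I\preceq\big((x_i\cdot x_l)^q\big)_{i,l\le n}\preceq\kappa I.$$

The labels are unrestricted. For an admissible sample,
$$\varepsilon\le\kappa,\qquad N_*\ge d/\kappa^2,\qquad n\le d^q,\qquad\rho(x_i,x_l)\ge1/(\kappa q)\quad(i\ne l).\tag{3}$$
The first two bounds follow from $\|X\|\ge1$. The others follow from the rank and the $2\times2$ principal submatrices of the Gram matrix.

**Assumption 1.** The loss $\ell$ is smooth and $\ell'<0$. Each $\Psi_b$ is smooth, and there is $K\ge1$ such that, for all $b$ and all $u,h\in\mathbb R^N$,

1. $|\Psi_b(u)|\le K$;
2. $|\nabla^k\Psi_b(u)|\le K/\sqrt N$ for $1\le k\le2p$;
3. $|\nabla^k\Psi_b(u)[h]|\le K|h|/N$ for $2\le k\le2p$.

**Remark 1.** These bounds express the mean-field scaling. They hold for fully connected networks of any fixed depth with $1/N$ normalization, bounded upper weights, and smooth activations that are bounded together with their derivatives. Indeed, the order-$m$ partial derivatives of the output in the first-layer activations are then $O(N^{-m})$. By the chain rule, $\nabla^k\Psi_b$ is a diagonal tensor with entries $O(1/N)$ plus a tensor of norm $O(1/N)$.

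Our first lemma bounds a variance from below by high-order derivatives. It is in the spirit of the Bhattacharyya bound and of the continuity of the divergence operator in Malliavin calculus (Nualart, 2006).

**Lemma 1.** Let $Q\propto e^{-V}$ be a probability measure on a Euclidean space. Suppose that $V$ is smooth and $|\nabla^kV[h]|\le L'|h|$ for $2\le k\le p$. Let $G$ be smooth with $G,\nabla^pG\in L^2(Q)$, and let $T$ be a smooth tensor field of order $p$ that is bounded together with its first $p$ derivatives. Then
$$\big(\mathbb E_Q\langle T,\nabla^pG\rangle\big)^2\le C(p,L')\,\mathrm{Var}_Q(G)\sum_{k=0}^p\mathbb E_Q|\nabla^kT|^2 .$$

**Lemma 2.** Under Assumption 1, there is a constant $L\ge1$ such that $|\nabla_W^kH_Z[h]|\le L|h|$ for all $Z\in\mathcal D$ and $2\le k\le p$.

The measure $P_Z$ may have many modes. We localize it by conditioning on a noisy copy of the weights, a device from proximal sampling (Lee et al., 2021) and recovery likelihood (Gao et al., 2021). Let $\widetilde W=W+L^{-1/2}\Xi$, where $\Xi$ is an independent standard Gaussian matrix. Given $(b,\widetilde W)$, the density of $W$ is
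$$Q_Z(W)\propto\exp\Big(-H_Z(b,W)-\tfrac12|W|^2-\tfrac L2|W-\widetilde W|^2\Big).\tag{4}$$
For $Z\in\mathcal D$, the Hessian of its potential lies between $I$ and $(1+2L)I$.

A sample on which every neuron saturates leaves little trace in the weights. To measure this, define the *visibility* of sample $i$ by
$$\omega_i(\theta)=\sqrt N\,|\nabla^p\Psi_b(Wx_i)|.$$
It is at most $K$ and is $K/\sqrt N$-Lipschitz in $Wx_i$. For the network (1),
$$\omega_i^2=\frac1N\sum_ja_j^2\varphi^{(p)}(w_j\cdot x_i)^2.$$

**Theorem 1 (Reverse stability).** Suppose that Assumption 1 holds. Let $Z,Z'\in\mathcal D$, $\eta\in(0,1]$ and $N\ge C/\eta^2$. For every $(b,\widetilde W)$, the Chernoff information
$$\mathsf C(Z,Z')=-\min_{t\in[0,1]}\log\int Q_Z^{1-t}Q_{Z'}^t\,\mathrm dW$$
satisfies
$$\mathsf C(Z,Z')\ \ge\ c\,\eta^4\,\frac N{\lambda^2n^2}\sum_{i:\ \mathbb E_{Q_Z}\omega_i\ge\eta}\delta(z_i,Z').$$

The bound applies at every scale, from one changed bit to an entirely different sample. In particular, changes to different samples cannot cancel.

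## 4 Inverting KL-regularized Risk Minimization

Given a checkpoint $(b,W)$, draw $\widetilde W$ as above and define
$$\widehat Z\in\operatorname*{arg\,max}_{Z'\in\mathcal D}Q_{Z'}(W).\tag{5}$$
This decoder needs neither an initialization nor any of the source samples.

**Theorem 2 (Recovery at any depth).** Suppose that Assumption 1 holds. Let $Z\in\mathcal D$, $\theta\sim P_Z$ and $\eta,\zeta\in(0,1]$.

1. If $N\ge C\eta^{-4}N_*\log d$, then
$$\mathbb P\big(\widehat Z\ne Z\ \text{ and }\ \min_i\omega_i\ge\eta\big)\le d^{-2}.$$
2. If $N\ge C\eta^{-4}\zeta^{-1}N_*$, then, with probability at least $1-e^{-d}$,
$$\sum_{i:\ \omega_i\ge\eta}\delta(z_i,\widehat Z)\le\zeta n.$$

Some visibility condition is necessary in this generality, since Assumption 1 allows a network that ignores its input. For one hidden layer we now prove that the condition holds.

## 5 Application

**Assumption 2.** Fix constants $A\ge1$, $\tau>0$ and an integer $r\ge1$.

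1. The network is (1). The activation $\varphi$ is non-constant and real analytic, and it and each of its derivatives are bounded.
2. Under the prior, the $a_j$ are independent and $1/A\le|a_j|\le A$. Point masses are allowed, so the outer layer may be trained or frozen.
3. The loss $\ell$ is smooth and convex with $\ell'<0$. The logistic loss is an example.
4. The source samples are i.i.d., with inputs uniform on $\mathcal X$ and an arbitrary conditional label distribution.
5. We have $n\le d^r$ and $\lambda\ge\tau(1/n+1/d)$.

We take $q=4r+4$ and $\kappa$ a sufficiently large constant, so that $Z\in\mathcal D$ with high probability.

**Remark 2.** Shifting a neuron by its own length costs order $d$ in KL divergence. Thus $\lambda\asymp1/d$ is the scale at which the first layer can move macroscopically and learn features. Assumption 2 includes this scale for $n\ge d$, with an arbitrarily small fixed prefactor.

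### 5.1 $\alpha$-ERM

The saturation of the activation is measured by
$$\chi(M)=\min\Big\{1,\ \inf_{|t|\le M}\int_{t-1}^{t+1}\varphi^{(p)}(s)^2\,\mathrm ds\Big\}.$$
This is positive because $\varphi$ is analytic and is not a polynomial.

**Theorem 3 (Above the threshold).** Suppose that Assumption 2 holds, $d\ge C$, and
$$N\ge C\,\chi\big(C\sqrt{\log d}\big)^{-2}\,N_*\log d .$$
Then $\widehat Z=Z$ with probability at least $1-1/d$. Consequently, every data-based algorithm has a source-free version whose output law is within total variation distance $1/d$ of its own, for every target task and every $n_t$.

For periodic activations such as $\sin$, we have $\chi\ge c$, so width $CN_*\log d$ suffices. For tanh and sigmoid, differentiating the exponential series at infinity gives $\chi(M)\ge ce^{-CM}$. In that case width $N_*e^{C\sqrt{\log d}}=N_*d^{o(1)}$ suffices.

In particular, every risk bound for $\alpha$-ERM with a loss in $[0,1]$ holds for a source-free algorithm, up to an additive $1/d$.

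### 5.2 Fine-tuning

**Theorem 4 (Below the threshold).** Suppose that Assumption 2 holds. For every $\zeta\in(0,1/2]$ there is $c_\zeta>0$ such that, whenever $n,d\ge1/c_\zeta$ and
$$N\le c_\zeta\,N_*\log d,$$
there is a finite class $\mathcal G$ of classifiers with the following properties. Let the source and the target task both be the law of $(x,g(x))$, with $x$ uniform and $g\in\mathcal G$.

1. For every $g\in\mathcal G$, $\alpha$-ERM over $\mathcal G$ with the 0–1 loss and any $\alpha\in[0,1)$ returns $g$ with probability at least $1-0.8^n$. No target samples are needed.
2. Every source-free algorithm with $n_t\le c_\zeta n$ target samples has expected target error at least $1/2-\zeta$ for some $g\in\mathcal G$.

Since the two tasks coincide, no measure of task similarity can account for this gap.

### 5.3 Generalization error

For a list $\hat x_1,\dots,\hat x_n\in\mathcal X$ computed from the checkpoint, let
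$$\mathrm{err}=\mathbb E\,\frac1n\sum_i\min_l\rho(x_i,\hat x_l).$$

**Theorem 5.** Suppose that Assumption 2 holds. For every $\zeta\in(0,1)$ there is $C_\zeta$ such that the following hold for $d\ge C_\zeta$.

1. If $N\ge C_\zeta N_*$, the decoder (5) has $\mathrm{err}\le\zeta$.
2. If $N\le N_*/C_\zeta$, every decoder has $\mathrm{err}\ge1-\zeta$.

Moreover, if $d\ge C$ and $N\ge N_*$, then
$$\frac c{\lambda n}\le\mathrm{gen}\le\frac C{\lambda n}.\tag{6}$$

Thus the order $\beta^2/(\sigma^2n)$ in the upper bound of Aminian et al. (2024) is attained here for every label distribution. The critical scale can be written as $N_*\asymp d/\mathrm{gen}^2$.

### 5.4 Discussion

Table 1 summarizes the three phases. For tanh and sigmoid, the last column is proved with an additional factor $d^{o(1)}$ in the width.

*Table 1: What a checkpoint provides, for periodic activations.*

| | $N\ll N_*$ | $N_*\ll N\ll N_*\log d$ | $N\gg N_*\log d$ |
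|---|---|---|---|
| Reconstruction | vanishing correlation | vanishing error | every bit and label |
| Source-free transfer | can be at chance level | can be at chance level | matches data-based transfer |

For $n\ge d$ and $\lambda\asymp1/d$, we have $N_*\asymp n^2/d$. The tuning $\lambda\asymp n^{-1/2}$ of Aminian et al. (2024) is covered when $n=O(d^2)$, and gives $N_*\asymp nd$.

**Comparison to previous works.** Iurada et al. (2025) propose that reconstruction becomes possible at $nd$ trained parameters. For random features with $n=O(d)$ and width $\gg nd\log^2d$, they prove that $n$ points whose features span the training features must each be near a training input. They exclude repeated points when $n=2$.

At $n\asymp d$ and $\lambda\asymp1/d$, Theorem 5 proves the threshold $Nd\asymp nd$ in both directions, for a trained first layer and from the weights alone. Our results also cover every polynomial sample size, and show that noise can push the threshold far above the parameter count. To our knowledge, no earlier work gives a matching width threshold for feature-learning Gibbs measures, or for the equivalence of source-free and data-based transfer.

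## 6 Conclusions and Future Works

For KL-regularized one-hidden-layer networks, a checkpoint can replace its training set in every transfer algorithm once the width reaches about $d\lambda^2n^2\log d$, and in general not before.

The results have several limits. The decoder is an exhaustive search, and the checkpoint is drawn at equilibrium. Theorem 4 is a worst-case statement with a randomly constructed class, so narrower networks may still transfer well on structured tasks. For deep networks, visibility remains a hypothesis and we prove no converse. Efficient decoding near the threshold, ReLU activations, and the remaining factor $d^{o(1)}$ for saturating activations are left open.

## Appendix A. Technical Preliminaries

We use four standard facts.

**(F1)** Let $Q\propto e^{-V}$ with $\nabla^2V\succeq I$. Then $\mathcal W_2^2(Q',Q)\le2\,\mathrm{KL}(Q'\|Q)$ for all $Q'$, where $\mathcal W_2$ is the Wasserstein distance. An $l$-Lipschitz function has variance at most $l^2$ under $Q$, and each of its tails at distance $t$ from the mean has mass at most $e^{-t^2/(2l^2)}$ (Bakry et al., 2014). By Prékopa's theorem, one-dimensional marginals of $Q$ are also $1$-strongly log-concave.

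**(F2)** If the Gram matrix of vectors $s_i$ is at most $\kappa'I$, then $|\sum_iA_i\otimes s_i|^2\le\kappa'\sum_i|A_i|^2$ for all tensors $A_i$. This follows by applying the Gram bound to each entry of the $A_i$.

**(F3)** (Fano's inequality.) Let $S$ be uniform on $m$ points. A list of at most $l<m$ points computed from $V$ contains $S$ with probability at most $(I(S;V)+\log2)/\log(m/l)$.

**(F4)** For $x$ uniform on $\mathcal X$ and $|u|\le1$,
$$\mathbb P(|x\cdot u|>t)\le2e^{-dt^2/2},\qquad\mathbb E\,e^{d(x\cdot u)^2/4}\le\sqrt2.$$
For $n$ independent uniform inputs, $\|X\|^2\le C(1+n/d)$ both in expectation and with probability at least $1-2e^{-d}$ (Vershynin, 2018, Theorem 4.4.5). These are the usual bounds on the full cube. They apply to $\mathcal X$ because each quantity is unchanged when an input changes sign.

We also need a transportation inequality of Marton (1996), whose short proof we recall.

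**Lemma 3.** Let $\mu=\bigotimes_j\mu_j$, and suppose that there are functions $e_j\ge0$ with
$$|G(\theta)-G(\theta')|\le\sum_j\big(e_j(\theta)+e_j(\theta')\big)\mathbf 1\{\theta_j\ne\theta_j'\}.$$
Then
$$(\mathbb E_PG-\mathbb E_\mu G)^2\le2\,\mathrm{KL}(P\|\mu)\sum_j\big(\mathbb E_Pe_j^2+\mathbb E_\mu e_j^2\big).$$

*Proof.* Construct $\theta\sim P$ and $\theta'\sim\mu$ one coordinate at a time, using a maximal coupling of $P(\mathrm d\theta_j\mid\theta_{<j})=g_j\,\mathrm d\mu_j$ and $\mu_j$. Given $\theta$, the probability that $\theta_j\ne\theta_j'$ is $(1-1/g_j(\theta_j))_+$. Given $(\theta',\theta_{<j})$, it is $(1-g_j(\theta_j'))_+$. Taylor's theorem at $g=1$ gives
$$g(1-1/g)_+^2+(1-g)_+^2\le2(g\log g-g+1).$$
By the chain rule for KL divergence, the expected squares of all these conditional probabilities sum to at most $2\,\mathrm{KL}(P\|\mu)$. The claim follows from Cauchy–Schwarz. ∎

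## Appendix B. Proofs and details from Section 3

### B.1 Proof of Lemma 1

By a cutoff argument, we may assume that $T$ has compact support. Let $\partial_a^*=-\partial_a+\partial_aV$ be the adjoint of $\partial_a$ in $L^2(Q)$. For a tensor field $u$, set
$$(\nabla^*u)_I=\sum_a\partial_a^*u_{aI},\qquad\|u\|_{(k)}^2=\sum_{m\le k}\mathbb E|\nabla^mu|^2.$$
Since $\partial_{a'}\partial_a^*=\partial_a^*\partial_{a'}+\partial_{aa'}V$, two integrations by parts give
$$\mathbb E|\nabla^*u|^2=\sum_{I,a,a'}\mathbb E\big[\partial_au_{a'I}\,\partial_{a'}u_{aI}+\partial_{aa'}V\,u_{aI}u_{a'I}\big]\le\mathbb E|\nabla u|^2+L'\,\mathbb E|u|^2.\tag{7}$$

Let $k\le p-1$. By Leibniz's rule, $\nabla^k\nabla^*u$ is the sum of $\nabla^*\nabla^ku$, with the divergence taken in the original index, and $2^k-1$ further terms. Each further term contracts one index of $\nabla^{m+1}V$ with one index of $\nabla^{k-m}u$, for some $1\le m\le k$. Its norm is therefore at most $L'|\nabla^{k-m}u|$. With (7), this gives
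$$\|\nabla^*u\|_{(k)}\le C(p,L')\|u\|_{(k+1)}.$$

Iterating, the scalar function $(\nabla^*)^pT$ has $L^2$ norm at most $C(p,L')\|T\|_{(p)}$. It has mean zero, and
$$\mathbb E\langle T,\nabla^pG\rangle=\mathbb E\big[G\,(\nabla^*)^pT\big].$$
Cauchy–Schwarz completes the proof. ∎

### B.2 Proof of Lemma 2

Fix $b$ and put $F_y(u)=\varepsilon N\,\ell(y\Psi_b(u))$. Up to the order of tensor indices,
$$\nabla_W^kH_Z=\sum_i\nabla^kF_{y_i}(Wx_i)\otimes x_i^{\otimes k}.\tag{8}$$
For $1\le k\le2p$, the chain rule gives
$$\nabla^kF_y=\varepsilon N\,y\,\ell'(y\Psi_b)\nabla^k\Psi_b+E_k,\qquad|E_k|\le C\varepsilon.\tag{9}$$
The bound holds because every term of $E_k$ contains a tensor product of at least two derivatives of $\Psi_b$. Hence
$$|\nabla^kF_y|\le C\sqrt\Gamma,\qquad\text{and}\qquad|\nabla^kF_y[h]|\le C\varepsilon|h|\ \text{ for }k\ge2.\tag{10}$$
Apply (F2) to one factor $x_i$ in (8). For $h\in\mathbb R^{N\times d}$ and $k\ge2$,
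$$|\nabla_W^kH_Z[h]|^2\le\|X\|^2\sum_iC\varepsilon^2|hx_i|^2\le C\varepsilon^2\|X\|^4|h|^2\le C\kappa^2|h|^2.\qquad∎$$

### B.3 Separating tensors

**Lemma 4.** Let $Z'\in\mathcal D$, $z=(x,y)$ and $\delta=\delta(z,Z')>0$. There is a tensor $v$ of order $2q$ such that
$$\langle v,x^{\otimes2q}\rangle=\delta,\qquad|v|^2\le\kappa^2\delta,\qquad\langle v,(x_l')^{\otimes2q}\rangle=0\ \text{ whenever }x_l'\ne x.$$

*Proof.* Let $S$ be the matrix with columns $\xi_l=(x_l')^{\otimes q}$, and let $\xi=x^{\otimes q}$. If $x=x_k'$ for some $k$, then $\delta=1$. In this case take $v=s\otimes s$, where $s$ is the dual basis vector of $\xi_k$ in the range of $S$. It satisfies $|s|^2\le\kappa$.

Otherwise, view tensors of order $2q$ as matrices. Let
$$E=\xi\xi^\top-\sum_lt_l\,\xi_l\xi_l^\top$$
be the component of $\xi\xi^\top$ orthogonal to all $\xi_l\xi_l^\top$. Let $\Pi$ project onto the range of $S$, and write $\Pi\xi=Su$. Then $|(I-\Pi)E|^2=1-|\Pi\xi|^2$.

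Also $\Pi E=\sum_l\xi_l(u_l\xi-t_l\xi_l)^\top$. Since $1-(\xi\cdot\xi_l)^2\ge\delta$ for each $l$,
$$|\Pi E|^2\ge\kappa^{-1}\sum_l|u_l\xi-t_l\xi_l|^2\ge\kappa^{-1}\delta|u|^2\ge\kappa^{-2}\delta|\Pi\xi|^2.$$
Thus $|E|^2\ge\kappa^{-2}\delta$, and $v=\delta E/|E|^2$ has the required properties. ∎

### B.4 Proof of Theorem 1

Write
$$\delta_i=\delta(z_i,Z'),\qquad J=\{i:\mathbb E_{Q_Z}\omega_i\ge\eta\},\qquad\Delta=\sum_{i\in J}\delta_i.$$
We may assume that $\Delta>0$. Let $\Lambda=\log(Q_{Z'}/Q_Z)$, which equals $H_Z-H_{Z'}$ up to a constant. For $t\in[0,1]$, let $Q_t\propto Q_Ze^{t\Lambda}$, with expectation $\mathbb E_t$, and let $\psi(t)=\log\mathbb E_0e^{t\Lambda}$. Then
$$\psi(0)=\psi(1)=0,\qquad\psi''(t)=\mathrm{Var}_{Q_t}\Lambda,\qquad\mathsf C=-\psi(t_*),$$
where $t_*\in(0,1)$ satisfies $\psi'(t_*)=0$. By Lemma 2, each $Q_t$ satisfies the hypotheses of (F1), and those of Lemma 1 with $L'=1+2L$.

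**Step 1: visibility persists along the interpolation.** Since $\mathbb E_{t_*}\Lambda=0$,
$$\mathrm{KL}(Q_{t_*}\|Q_t)=\psi(t)-\psi(t_*)\le\mathsf C .$$
By (F1) and the triangle inequality, $\mathcal W_2^2(Q_0,Q_t)\le8\mathsf C$. The Lipschitz bound on $\omega_i$ and (3) then give
$$\sum_i(\mathbb E_t\omega_i-\mathbb E_0\omega_i)^2\le\frac{K^2}N\|X\|^2\cdot8\mathsf C\le\frac{8K^2\kappa^2\mathsf C}\Gamma .$$
So at most $32K^2\kappa^2\mathsf C/(\eta^2\Gamma)$ indices in $J$ have $\mathbb E_t\omega_i<\eta/2$. If this bound exceeds $\Delta/2$, the theorem already holds. Otherwise, since $\delta_i\le1$, the set
$$J_t=\{i\in J:\ \delta_i>0,\ \mathbb E_t\omega_i\ge\eta/2\}$$
satisfies $\Delta_t:=\sum_{i\in J_t}\delta_i\ge\Delta/2$ for every $t$.

**Step 2: a test field that isolates each sample.** Let $(s_i)$ be the dual basis of $(x_i^{\otimes q})$ in its span. Its Gram matrix is at most $\kappa I$. For $i\in J_t$, take $v_i$ from Lemma 4. Then
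$$\langle s_i\otimes v_i,x_l^{\otimes p}\rangle=\delta_i\mathbf 1\{l=i\},\qquad\langle s_i\otimes v_i,(x_l')^{\otimes p}\rangle=\delta_i\mathbf 1\{x_l'=x_i\}.$$
Set $\Phi_i=F_{y_i}-F_{-y_i}$ if $(x_i,-y_i)\in Z'$, and $\Phi_i=F_{y_i}$ otherwise. Define
$$T(W)=\sum_{i\in J_t}\nabla^p\Phi_i(Wx_i)\otimes s_i\otimes v_i.$$
By (8), at every $W$,
$$\langle T,\nabla^p\Lambda\rangle=\sum_{i\in J_t}\delta_i\,|\nabla^p\Phi_i(Wx_i)|^2.$$

By (9), the coefficient of $\varepsilon Ny_i\nabla^p\Psi_b$ in $\nabla^p\Phi_i$ is either $\ell'(y_i\Psi_b)$ or $\ell'(\Psi_b)+\ell'(-\Psi_b)$. Both are at most $-c$, so
$$|\nabla^p\Phi_i(Wx_i)|\ge c\sqrt\Gamma\,\omega_i-C\varepsilon.$$
As $N\ge C/\eta^2$, Jensen's inequality yields
$$\mathbb E_t\langle T,\nabla^p\Lambda\rangle\ge c\eta^2\Gamma\Delta_t.\tag{11}$$
For $k\le p$, we have
$$\nabla^kT=\sum_{i\in J_t}\nabla^{p+k}\Phi_i(Wx_i)\otimes x_i^{\otimes k}\otimes s_i\otimes v_i.$$
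Applying (F2) to the factors $s_i$ and using (10),
$$|\nabla^kT|^2\le C\Gamma\sum_{i\in J_t}|v_i|^2\le C\Gamma\Delta_t.\tag{12}$$

**Step 3: conclusion.** Lemma 1 with (11) and (12) gives $\psi''(t)\ge c\eta^4\Gamma\Delta$ on $[0,1]$. Hence
$$\mathsf C\ge-\psi(1/2)\ge\tfrac18\inf_t\psi''(t)\ge c\eta^4\Gamma\Delta.\qquad∎$$

## Appendix C. Proofs and details from Section 4

**Proof of Theorem 2.** Condition on $(b,\widetilde W)$, so that $W\sim Q_Z$. Put $J=\{i:\mathbb E_{Q_Z}\omega_i\ge\eta/2\}$. By (F1) and (3), under either width assumption,
$$Q_Z(\omega_i\ge\eta\text{ for some }i\notin J)\le ne^{-\eta^2N/(8K^2)}\le e^{-3d}.\tag{13}$$
For each $Z'\in\mathcal D$, Markov's inequality and Theorem 1 give
$$Q_Z(\widehat Z=Z')\le Q_Z\big(Q_{Z'}(W)\ge Q_Z(W)\big)\le e^{-\mathsf C(Z,Z')}\le\exp\Big(-c\eta^4\Gamma\sum_{i\in J}\delta(z_i,Z')\Big).\tag{14}$$

*Part 2.* Sum (14) over the at most $2^{nd}$ samples $Z'$ with $\sum_{i\in J}\delta(z_i,Z')>\zeta n$. Since $\Gamma\ge C\eta^{-4}\zeta^{-1}d$, the sum is at most $e^{-3d}$. Combine this with (13).

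*Part 1.* By (13), it suffices to treat the case $J=\{1,\dots,n\}$. Represent $Z$ by $n(d+1)$ signs, with inputs taken up to a global sign. Let $m(Z')$ be the least number of flips that turn $Z$ into some ordering of $Z'$. Writing $\delta_i=\delta(z_i,Z')$, we claim that
$$m(Z')\le2\kappa qd\sum_i\delta_i.\tag{15}$$

Match each $i$ with $\delta_i<1/(2\kappa q)$ to its nearest input in $Z'$. These matches are distinct by (3). Such a match costs no flips if $\delta_i=0$, and at most $d\delta_i/2+1\le d\delta_i$ flips otherwise. Match the remaining indices arbitrarily. Each costs at most $d/2+1\le2\kappa qd\delta_i$ flips. This proves (15).

At most $(n(d+1))^m$ samples have $m(Z')=m$. By (14), (15) and $n\le d^q$,
$$Q_Z(\widehat Z\ne Z)\le\sum_{m\ge1}\Big(n(d+1)e^{-c\eta^4N/N_*}\Big)^m\le d^{-3}.$$
Adding (13) proves the claim. ∎

## Appendix D. Proofs and details from Section 5

Throughout this appendix, Assumption 2 holds and $d$ exceeds a sufficiently large constant. Then Assumption 1 holds, and
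$$\varepsilon\le C,\qquad1/\lambda\le Cd,\qquad N_*\ge cd.$$
By (F4), with probability at least $1-d^{-2}$ we have $\|X\|^2\le C\lambda n$ and $|x_i\cdot x_l|\le d^{-1/4}$ for all $i\ne l$. Since $nd^{-q/4}\le1/d$, Gershgorin's theorem gives
$$\mathbb P(Z\notin\mathcal D)\le d^{-2}.\tag{16}$$

Write $\theta_j=(a_j,w_j)$ and $\gamma=\bigotimes_j\gamma_j$. Let $P^{-i}$ be the measure (2) with the $i$-th term of $H_Z$ deleted.

### D.1 Technical tools

The next lemma uses the Bregman comparison between a finite network and its mean-field limit, as in Nitanda (2024).

**Lemma 5.** There is a product measure $\mu^{-i}=\bigotimes_j\mu_j$, not depending on $z_i$, such that $P^{-i}\le e^{C/\lambda}\mu^{-i}$ and $\mu_j\le e^{C/\lambda}\gamma_j$. Moreover, for every $Z$,
$$\mathrm{KL}(P_Z\|P^{-i})\le C\big(\Gamma+\sqrt{\Gamma d}\big),\qquad\mathrm{KL}(P_Z\|\mu^{-i})\le C(\Gamma+d).$$

*Proof.* For $v\in[-K,K]^{n-1}$, the measure
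$$\mu^v\propto\exp\Big(-\varepsilon N\sum_{l\ne i}y_l\ell'(y_lv_l)f_\theta(x_l)\Big)\gamma$$
is a product, and its factors are at most $e^{C/\lambda}\gamma_j$. By Brouwer's theorem, there is $v$ with $v_l=\mathbb E_{\mu^v}f_\theta(x_l)$ for all $l\ne i$. Set $\mu=\mu^{-i}=\mu^v$. Then $\mathrm dP^{-i}/\mathrm d\mu=e^{-\mathrm{Br}}/\mathbb E_\mu e^{-\mathrm{Br}}$, where
$$\mathrm{Br}=\varepsilon N\sum_{l\ne i}\Big[\ell(y_lf_\theta(x_l))-\ell(y_lv_l)-y_l\ell'(y_lv_l)(f_\theta(x_l)-v_l)\Big].$$
Convexity gives $\mathrm{Br}\ge0$. Since $\mathrm{Var}_\mu f_\theta(x_l)\le C/N$, we have $\mathbb E_\mu\mathrm{Br}\le C/\lambda$. Jensen's inequality now gives $P^{-i}\le e^{C/\lambda}\mu$.

Let $\mathcal K=\mathrm{KL}(P_Z\|P^{-i})$. The density bound gives $\mathrm{KL}(P^{-i}\|\mu)\le Cd$ and $\mathrm{KL}(P_Z\|\mu)\le\mathcal K+Cd$. The function $G=\varepsilon N\ell(y_if_\theta(x_i))$ satisfies the hypothesis of Lemma 3 with $e_j=C\varepsilon$. By Jensen's inequality and two applications of that lemma,
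$$\mathcal K\le\mathbb E_{P^{-i}}G-\mathbb E_{P_Z}G\le C\sqrt{\Gamma(\mathcal K+d)}.$$
Solving for $\mathcal K$ gives both bounds. ∎

For a set $B$ of coordinates, let $x^B$ be $x$ with its other coordinates set to zero.

**Lemma 6.**

1. Under both $P_Z$ and $\mu^{-i}$, we have $\mathbb Ee^{|w_j|^2/4}\le e^{Cd}$ and $\mathbb E|w_j|^4\le Cd^2$.
2. For each fixed $B$, we have $\mathbb E|Wx_i^B|^2\le CN$ under both measures, when the expectation also includes $Z$.
3. If $N\ge N_*$ and $\theta\sim P_Z$, then $\max_i|Wx_i|^2\le CN\log d$ with probability at least $1-4d^{-2}$.

*Proof.* *Part 1.* Changing one neuron changes $H_Z$ by at most $C/\lambda$. So under either measure, the law of $\theta_j$ is at most $e^{Cd}\gamma_j$. This gives the first bound, and the second follows by integrating the resulting tail bound.

*Part 2.* Under $\mu^{-i}$, the input $x_i$ is independent of $W$ and has second moment matrix $I/d$, so Part 1 applies. For $P_Z$, a Gaussian integral gives
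$$\log\mathbb E_\gamma\exp\Big(\frac{\sum_l|Wx_l^B|^2}{4\|X\|^2}\Big)\le\frac{Nn}{2\|X\|^2}.$$
Since $P_Z\le e^{CN/\lambda}\gamma$, Jensen's inequality gives
$$\mathbb E_{P_Z}\sum_l|Wx_l^B|^2\le2Nn+CN\|X\|^2/\lambda.$$
Average over $Z$, using $\mathbb E\|X\|^2\le C\lambda n$ and exchangeability.

*Part 3.* We have $P_Z\le e^{C\varepsilon N}P^{-i}\le e^{C_1N}\mu^{-i}$ for a constant $C_1$. For a large constant $C_0\ge8$, let
$$S_i=\frac1N\sum_j\mathbb E_{\mu_j}e^{(w\cdot x_i)^2/C_0}.$$
Average $S_i$ over $x_i$. The region $|w|^2\le C_0d/4$ contributes at most $\sqrt2$, by (F4). Outside this region, $(w\cdot x_i)^2/C_0\le|w|^2/4-C_0d/32$, so the contribution is at most $1$ by Part 1.

Hence $S_i\le nd^2$ except with probability $3/(nd^2)$. When $S_i\le nd^2$, Markov's inequality and the AM–GM inequality give
$$P_Z(|Wx_i|^2>tN)\le\big(e^{C_1-t/C_0}nd^2\big)^N\le e^{-N}\qquad\text{for }t=C\log d.$$
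Take a union bound over $i$. ∎

**Lemma 7.** There is $c_0\in(0,1]$ such that, for $Z\in\mathcal D$, $M\ge1$, $\eta^2=c_0\chi(4M)$ and $N\ge C/\eta^2$,
$$P_Z\big(|Wx_i|\le M\sqrt N\ \text{ and }\ \omega_i<\eta\big)\le e^{-c\eta^2N}.$$

*Proof.* Condition on $(b,\widetilde W)$ and put $m=\mathbb E_{Q_Z}Wx_i$. Suppose first that $|m|>2M\sqrt N$. Then the event forces the $1$-Lipschitz function $m\cdot Wx_i/|m|$ to lie at least $\sqrt N$ below its mean. By (F1), this has probability at most $e^{-N/2}$.

Otherwise, at least $3N/4$ coordinates satisfy $|m_j|\le4M$. The variable $w_j\cdot x_i$ has a density $e^{-v}$ with $1\le v''\le1+2L$. The lower bound is (F1). The upper bound holds because $v''$ is a conditional mean of a second derivative of the potential, minus a conditional variance.

Let $t_0$ be the mode of this density. Then $e^{-v(t_0)}\ge(2\pi)^{-1/2}$, and
$$\int(t-t_0)^2e^{-v}\le\int(t-t_0)v'e^{-v}=1.$$
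So $|m_j-t_0|\le1$, and the density is at least $c$ on $[m_j-1,m_j+1]$. For small $c_0$, it follows that $\mathbb E\omega_i^2\ge c\chi(4M)\ge9\eta^2$. By (F1), $\mathrm{Var}\,\omega_i\le K^2/N\le\eta^2$, so $\mathbb E\omega_i\ge2\eta$. The tail bound in (F1) completes the proof. ∎

### D.2 Proof of Theorem 3

Take $M=C\sqrt{\log d}$ from Lemma 6(3), and $\eta^2=c_0\chi(4M)$. By (16) and Lemmas 6 and 7, we have $Z\in\mathcal D$ and $\min_i\omega_i\ge\eta$ except with probability
$$5d^{-2}+ne^{-c\eta^2N}\le6d^{-2}.$$
The width assumption gives $N\ge C\eta^{-4}N_*\log d$. Theorem 2(1) therefore yields $\mathbb P(\widehat Z\ne Z)\le7d^{-2}\le1/d$.

The source-free version of an algorithm runs it on $(\nu_{\widehat Z},Z^t)$. With the same internal randomness, the two outputs agree whenever $\widehat Z=Z$. ∎

### D.3 Proof of Theorem 4

Let $B$ consist of the last $\lfloor d/2\rfloor$ coordinates. The *noise model* is the source task whose labels are uniform and independent of the inputs. For $k\in B$, let $Z^k$ be $Z$ with coordinate $k$ of $x_1$ flipped.

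We first show that the divergences caused by all these single flips, summed together, obey the same bound as the divergence for one whole sample.

**Lemma 8.** In the noise model,
$$\sum_{k\in B}\mathbb E\,\mathrm{KL}(P_{Z^k}\|P_Z)\le C(\Gamma+d).$$

*Proof.* Write $(x,y)=z_1$, and let $x^k$ be the flipped input. The pair $(Z,Z^k)$ is exchangeable. We may therefore swap the two arguments of the divergence, and the normalizing constants cancel in expectation. The sum thus equals $\mathbb E\,\mathbb E_{P_Z}G$, where
$$G(\theta)=\varepsilon N\sum_{k\in B}\big[\ell(yf_\theta(x^k))-\ell(yf_\theta(x))\big].$$
For fixed $\theta$, this has mean zero over $x$. Hence $\mathbb E\,\mathbb E_{\mu^{-1}}G=0$, and it remains to compare the two expectations.

Put $f=f_\theta(x)$, $D_k=f_\theta(x^k)-f$, $D=(D_k)_{k\in B}$ and $S=\sum_kD_k$. Taylor's formula gives
$$\frac G{\varepsilon N}=y\ell'(yf)S+\sum_kD_k^2\int_0^1(1-s)\ell''(y(f+sD_k))\,\mathrm ds.$$
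Both $f$ and the $D_k$ are bounded. If primes denote the same quantities at $\theta'$, it follows that
$$\frac{|G-G'|}{\varepsilon N}\le C\Big[|S-S'|+(|S'|+|D'|^2)|f-f'|+(|D|+|D'|)|D-D'|\Big].\tag{17}$$

Let $u_j=1+|w_j\cdot x^B|+|w_j|^2/d$ and $\bar u=N^{-1}\sum_ju_j$. Flipping coordinate $k$ moves $w_j\cdot x$ by $-2w_j^{(k)}x^{(k)}$. These increments sum to $-2w_j\cdot x^B$, and their squares sum to at most $4|w_j|^2/d$. By Taylor's formula for $\varphi$, the contributions of neuron $j$ to $f$, $S$ and $D$ therefore have norms at most
$$C/N,\qquad Cu_j/N,\qquad C\sqrt{u_j}/N,$$
respectively. In particular, $|S|+|D|^2\le C\bar u$. Substituting in (17),
$$|G-G'|\le C\varepsilon\sum_j(u_j+\bar u+u_j'+\bar u')\,\mathbf 1\{\theta_j\ne\theta_j'\}.$$
By Lemma 6, $\mathbb E\sum_j(u_j+\bar u)^2\le CN$ under both $P_Z$ and $\mu^{-1}$. Lemmas 3 and 5 and Jensen's inequality now give
$$\mathbb E\,\mathbb E_{P_Z}G\le C\varepsilon\sqrt{N(\Gamma+d)}\le C(\Gamma+d).\qquad∎$$

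**Step 1: one input cannot be recovered exactly.** In the noise model, let $V_i$ consist of $\theta$ and the whole sample except $x_i^B$. Let $\pi_0$ be the largest probability of guessing $x_1^B$ from $V_1$.

Draw $Z$ and an independent uniform $k\in B$, and pre-train on $Z^k$, which also follows the noise model. Its view $V_1$ is a function of $(\theta,Z)$. Given $Z$, a correct guess reveals $k$. By Lemma 8,
$$I(k;\theta,Z)\le\frac1{|B|}\sum_{k\in B}\mathbb E\,\mathrm{KL}(P_{Z^k}\|P_Z)\le C(1+N/N_*).$$
So (F3) gives
$$\pi_0\le\frac{C(1+N/N_*)}{\log d}.\tag{18}$$

**Step 2: a hidden bit in every sample.** We use the argument of the leftover hash lemma (Impagliazzo et al., 1989). Let $\mathsf h$ be a uniformly random balanced $\pm1$ function of $x^B$, and let $\pi$ be the conditional law of $x_1^B$ given $V_1$. The values of $\mathsf h$ at distinct points are negatively correlated, so
$$\mathbb E_{\mathsf h}\Big(\sum_u\pi(u)\mathsf h(u)\Big)^2\le\sum_u\pi(u)^2\le\max_u\pi(u).$$
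The right side has expectation $\pi_0$. A sign with mean $t$ has KL divergence at most $t^2$ from a uniform sign. We can therefore fix a balanced $\mathsf h$ with $I(\mathsf h(x_1^B);V_1)\le\pi_0$.

Put $\xi_i=\mathsf h(x_i^B)$ and $U=(x_i^{B^c},y_i)_{i\le n}$. The triple $(\theta,U,\xi_{<i})$ is a function of $V_i$. By the chain rule and exchangeability, in the noise model,
$$I(\xi;\theta\mid U)\le\sum_iI(\xi_i;V_i)\le n\pi_0.\tag{19}$$

**Step 3: a class that is seen only through the hidden bits.** Let $m=\lfloor n/2\rfloor$. Let $\mathsf G=(\mathsf g_s)_{s\le2^m}$ be independent uniformly random $\pm1$ functions of $x^{B^c}$, a variable that takes at least $2^{d/2-1}$ values. Define
$$g_s(x)=\mathsf g_s(x^{B^c})\,\mathsf h(x^B).$$
Draw a uniform index $S$, label the source sample by $g_S$, and pre-train on it.

Because $\mathsf h$ is balanced, $U$ is independent of $(\mathsf G,S)$ and has the same law as in the noise model. Given $(\mathsf G,S,U)$, we have $\xi_i=y_i\mathsf g_S(x_i^{B^c})$, and the $x_i^B$ are independent and uniform on $\mathsf h^{-1}(\xi_i)$. Thus $\theta$ depends on $(\mathsf G,S)$ only through $(U,\xi)$.

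If the $x_i^{B^c}$ are distinct, then $\xi$ is uniform given $U$. In that case $(\xi,\theta)$ has the same conditional law as in the noise model. Distinctness fails with probability at most $n^22^{-d/2}$. Hence (19) gives
$$I(S;\theta\mid\mathsf G)\le I(\mathsf G,S;\theta\mid U)\le I(\xi;\theta\mid U)\le n\pi_0+n^32^{-d/2}\le n\pi_0+1.$$

By Hoeffding's inequality, all pairs $s\ne s'$ satisfy $|\mathbb E_xg_sg_{s'}|\le\zeta^2/2$, except with probability at most $4^m\exp(-2^{d/2}\zeta^4/16)$. This is less than $1/2$ for large $d$, since $m\le d^r$. By Markov's inequality, we can fix a realization of $\mathsf G$ that has these correlation bounds and satisfies $I(S;\theta)\le2(n\pi_0+1)$. Let $\mathcal G=\{g_s\}$.

**Step 4: the two claims.** A wrong member of $\mathcal G$ agrees with the true one at a uniform input with probability at most $9/16$. The probability that some wrong member fits the entire source sample is thus at most $2^{n/2}(9/16)^n\le0.8^n$. Outside this event, the true classifier is the unique minimizer of the $\alpha$-ERM objective. This proves Part 1.

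The target inputs are independent of $(S,\theta)$, and each target label has entropy at most $\log2$. Therefore
$$I(S;\theta,Z^t)\le2n\pi_0+2+n_t.$$
For an output classifier $\hat g$, consider the list of $s$ with $\mathbb E_x\hat gg_s>\zeta$. If it has $l$ members, Cauchy–Schwarz gives $l^2\zeta^2\le l+l^2\zeta^2/2$, so $l\le2/\zeta^2$. By (F3), the list contains $S$ with probability at most
$$\frac{2n\pi_0+3+n_t}{m\log2-\log(2/\zeta^2)}.$$
By (18), this is at most $\zeta$ when $c_\zeta$ is small enough. When $S$ is not in the list, the target error is at least $(1-\zeta)/2$. The expected error, averaged over $S$, is therefore at least $(1-\zeta)^2/2\ge1/2-\zeta$. This proves Part 2. ∎

### D.4 Proof of Theorem 5

**Part 1.** By Lemma 6(2), there is $M=M(\zeta)\ge1$ with $\mathbb P(|Wx_i|>M\sqrt N)\le\zeta/4$. Take $\eta$ from Lemma 7. That lemma and (16) give $\mathbb P(\omega_i<\eta)\le\zeta/2$ for large $d$. Theorem 2(2), with tolerance $\zeta/4$, then gives
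$$\mathrm{err}\le\zeta/2+\zeta/4+e^{-d}+d^{-2}\le\zeta.$$

**Part 2.** We use a change of measure of the kind familiar from private learning (Balle et al., 2022). If the decoder is run on $\theta\sim P^{-i}$, its output is independent of $x_i$. By (F4), the expectation of $\exp(\frac d4\max_l(x_i\cdot\hat x_l)^2)$ is then at most $\sqrt2\,n$. For $\theta\sim P_Z$, the Donsker–Varadhan inequality and Lemma 5 therefore give
$$\mathbb E\max_l(x_i\cdot\hat x_l)^2\le\frac4d\Big(\mathbb E\,\mathrm{KL}(P_Z\|P^{-i})+\log(\sqrt2\,n)\Big)\le C\Big(\frac N{N_*}+\sqrt{\frac N{N_*}}+\frac{\log d}d\Big).$$
This is at most $\zeta^2$ for large $C_\zeta$, and the claim follows from Jensen's inequality.

**Upper bound in (6).** Let $z'=(x',y')$ be a fresh sample, and put
$$G(\theta)=\ell(y'f_\theta(x'))-\ell(y_1f_\theta(x_1)).$$
Then $\mathrm{gen}=\mathbb E\,\mathbb E_{P_Z}G$ and $\mathbb E\,\mathbb E_{\mu^{-1}}G=0$. Apply Lemma 3 with $e_j=C/N$, and then Lemma 5. Since $\Gamma\ge d$,
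$$\mathrm{gen}\le C\sqrt{(\Gamma+d)/N}\le C\varepsilon.$$

**Lower bound in (6).** Let $Z'$ be $Z$ with $z_1$ replaced by $z'$. The normalizing constants cancel in expectation, so
$$\varepsilon N\,\mathrm{gen}=\mathbb E\,\mathrm{KL}(P_Z\|P_{Z'}).$$
This is a resampling form of the information identity of Aminian et al. (2021). By the chain rule, the right side is at least $\mathbb E\,\mathrm{KL}(Q_Z\|Q_{Z'})$. This in turn is at least $\mathbb E\,\mathsf C(Z,Z')$, since KL divergence dominates Chernoff information.

The argument for Part 1 gives $\mathbb E\omega_1\ge2\eta$ for some constant $\eta\in(0,1]$. As $\omega_1\le K$, the event $\mathbb E_{Q_Z}\omega_1\ge\eta$ has probability at least $\eta/K$. By (16) and (F4), with probability $1-O(d^{-2})$ both samples are admissible and $\delta(z_1,Z')\ge1/2$. Theorem 1 therefore gives $\varepsilon N\,\mathrm{gen}\ge c\Gamma$, that is, $\mathrm{gen}\ge c\varepsilon$. ∎
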